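# One total variation error bound for all convex potentials: the alternating quasi-EA

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a variant of the Quasi-EA in which a free Brownian step alternates with a Brownian step carrying twice the usual bias. This Markov chain is known in MCMC as the proximal sampler. We treat it as a simulation scheme for the diffusion $dX=-\nabla V(X)\,dt+\sqrt2\,dB$ in $\mathbb R^d$ with invariant probability $\pi\propto e^{-V}$. Let $V$ be any convex potential, possibly non-smooth or infinite outside a convex set. We prove that $n$ steps reproduce the transition law over any time $t$ with total variation error at most $Cd(d+\log n)/n$, averaged over a starting point drawn from $\pi$. The constant $C$ is absolute. This yields a myopic coupling of the scheme and the diffusion at observation times. In the operator norm of $L^2(\pi)$ the error is at most $C/n$ in every dimension. The order $1/n$ cannot be improved for this scheme. If only $V+L|x|^2/2$ is convex, the two bounds are multiplied by $(1+Lt)^2$ and $1+Lt$. The bounds count steps, each of which needs one exact draw from a tilted Gaussian density.

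**Keywords** Simulation of SDEs · Biased Brownian Motion · Reflected diffusions · Proximal sampler · Myopic coupling

**Mathematics Subject Classification** 65C30 · 65C05 · 60J60

## 1 Introduction

This paper gives two convergence results for a simulation scheme built from Biased Brownian Motion (BBM). The target is the diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_t\in\mathbb R^d, \tag{1}$$

and $\pi(dx)=e^{-V(x)}dx$ is assumed throughout to be a probability measure. Our error bounds depend on $V$ only through a lower bound on its Hessian. For convex potentials they do not depend on $V$ at all.

We first recall where BBM comes from. Over a time step $h$, the Exact Algorithm (EA) of [6] proposes a Brownian path from $x$ whose endpoint has density proportional to

$$\exp\Big\{-\frac{V(y)}2-\frac{|y-x|^2}{4h}\Big\}. \tag{2}$$

It accepts the path $\omega$ with probability proportional to $\exp\{-\int_0^h\phi(\omega_s)ds\}$, where $\phi=|\nabla V|^2/4-\Delta V/2$ is assumed to be bounded below.

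The Quasi-EA of Peluchetti, Roberts and Casella [20] accepts every proposal. For $d=1$, under smoothness and growth conditions, they couple it to the diffusion so that the whole paths agree except with probability $O(h^{1/2-\varepsilon})$. Their coupling is *myopic*: it is built one interval at a time, each time maximising the probability of staying together. They leave open what happens in models beyond the reach of EA.

Many such models are of practical interest. The drift may jump, it may blow up as particles approach one another, or it may contain a reflecting wall with corners. Even for smooth models, the constants in the usual error bounds grow with the stiffness of the drift. We show that one change to the Quasi-EA deals with all these features, provided the singular part of $V$ is convex. The change is to apply no bias in the first half of each step and twice the bias in the second half.

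The paper is organised as follows. Section 2 defines the scheme and the target process. Section 3 proves a dimension-free result for marginal laws, and then the main result on transition laws and myopic coupling. Section 4 discusses limitations.

The Euler scheme has total variation order 1 at a fixed time when the coefficients are smooth [4]. For bounded measurable drift the known order is $1/2$. It improves to 1, up to a logarithm, under an extra condition on the divergence of the drift [5].

For reflected diffusions, weak order 1 is known for smooth domains and smooth test functions [8]. In a general convex domain, the projected Euler scheme has strong order $1/4$ up to a logarithm [21]. The total variation bounds of [10] for that scheme involve a fractional power of the step and the geometry of the domain. Recent exact and high-accuracy methods [7,11] rely on quantitative bounds for the coefficients. The minimising movement scheme has a first-order Wasserstein bound for all convex potentials [1, Chap. 4], but it acts on laws and does not produce samples.

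The chain studied here is not new. It is the auxiliary Gibbs sampler of [22] and the proximal sampler of [19], and its convergence *to equilibrium* has been studied extensively; see [12], and [18] for convex bodies. At the level of the spectral gap, the comparison in our Lemma 1 is essentially contained in [12,16], and the operators involved appear in [17]. Our subject is the accuracy with which the chain follows the *dynamics* of (1).

The main finding, Theorem 2, is that this accuracy is of first order in total variation, up to a logarithm, with one constant for all convex potentials. To our knowledge no scheme was known to reach this order for reflected Brownian motion in a general convex domain, even with a constant depending on the domain.

Two restrictions distinguish our statement from that of [20]. The bound is averaged over the starting point, which Remark 2 shows to be unavoidable. Also, the coupling matches the two processes at observation times only. A path that has been reflected cannot be matched in full by Brownian bridges.

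## 2 The alternating quasi-EA

Let $V:\mathbb R^d\to(-\infty,\infty]$ be measurable and fix a step $h>0$. For $z\in\mathbb R^d$ define the probability measure

$$\nu_z(dy)\propto\exp\Big\{-V(y)-\frac{|y-z|^2}{2h}\Big\}dy .$$

This is the endpoint law (2) for a step $h/2$ and the potential $2V$.

**Algorithm 1** Alternating quasi-EA, one step from $Y_k$

1. SAMPLE $Z_k\sim N(Y_k,hI)$
2. SAMPLE $Y_{k+1}\sim\nu_{Z_k}$

We regard $Y_k$ as an approximation of $X_{kh}$.

To see why the alternation matters, take $V(x)=ax^2/2$ up to a constant, and let $a\to\infty$ with $h$ fixed. The diffusion has stationary variance $1/a$. The Euler scheme becomes unstable, and the original Quasi-EA has variance asymptotic to $2/a$. Neither can therefore have an error bound that tends to zero uniformly over convex potentials. Algorithm 1 preserves $\pi$ exactly.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\|\cdot\|_{\rm op}$ for the operator norm on $L^2(\pi)$. For probability measures, $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The letter $C$ denotes an absolute constant, whose value may change from line to line.

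With $\xi\sim N(0,I)$, put

$$Gv(x)=\mathbb E\,v(x+\sqrt h\,\xi),\qquad Ru(z)=\nu_z(u),\qquad P=GR .$$

Then $P$ is the transition operator of the scheme. Suppose $Y_0\sim\pi$, and let $\tilde\pi$ be the law of $Z_0$. The conditional law of $Y_0$ given $Z_0=z$ is $\nu_z$. Hence

$$\langle u,Gv\rangle=\tilde\pi(v\,Ru),\qquad \langle u,(I-P)v\rangle=\int{\rm Cov}_z(u,v)\,\tilde\pi(dz), \tag{3}$$

where ${\rm Cov}_z$ and ${\rm Var}_z$ refer to $\nu_z$. In particular $P$ is self-adjoint and $0\le P\le I$. Its powers have symmetric densities $p_n(x,y)$ with respect to $\pi$.

Since $\nabla V$ need not exist, we define the target through the form $\mathcal E(u,v)=\pi(\nabla u\cdot\nabla v)$. Its initial domain is the space $C_b^\infty$ of smooth functions that are bounded together with all their derivatives. We use the following conditions.

- $(D)$ The form $\mathcal E$ is closable in $L^2(\pi)$.
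- $(C_L)$ The function $V(x)+L|x|^2/2$ is convex, where $L\ge0$.

Condition $(D)$ holds whenever $V$ is locally bounded on an open set of full $\pi$-measure. In particular $(C_L)$ implies $(D)$.

Under $(D)$, let $H\ge0$ be the self-adjoint operator associated with the closure of $\mathcal E$, and let $Q_t=e^{-tH}$. The target $X$ is the Markov process with transition kernels $Q_t(x,\cdot)$, which we need only for $\pi$-almost every $x$. For smooth $V$ we have $H=-\Delta+\nabla V\cdot\nabla$, and $X$ solves (1). If $V=\infty$ outside a convex set, $X$ is normally reflected at its boundary; see [2].

Condition $(C_0)$ covers normal reflection in any convex domain, $\ell^1$ potentials, and Dyson Brownian motion with convex confinement and any strength of repulsion. Taking $L>0$ allows multiple wells.

## 3 Two convergence results

We use the Brascamp–Lieb inequality [9] in the following form. Under $(C_L)$ with $Lh<1$,

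$$(1-Lh)\,{\rm Var}_z(u)\le h\,\nu_z(|\nabla u|^2). \tag{4}$$

We also use the identity $\sqrt h\,\nabla Gv(x)=\mathbb E[\xi\, v(x+\sqrt h\,\xi)]$. By Bessel's inequality it gives

$$h|\nabla Gv|^2\le G(v^2)-(Gv)^2 . \tag{5}$$

The first lemma places $P$ between an explicit and an implicit Euler step for the equation $\partial_tu=-Hu$.

**Lemma 1** *Under $(D)$ we have $P\le(I+hH)^{-1}$. Under $(C_L)$ with $Lh<1$ we also have $(1-Lh)(I-P)\le hH$ as quadratic forms.*

*Proof* Let $f$ be bounded, $v=Rf$ and $u=Gv\in C_b^\infty$. By (3) and (5),

$$\langle f,Pf\rangle=\tilde\pi(v^2)=\pi(G(v^2))\ge\|u\|_2^2+h\mathcal E(u,u).$$

On the other hand, the Cauchy–Schwarz inequality gives

$$\langle f,Pf\rangle^2=\langle f,u\rangle^2\le\langle f,(I+hH)^{-1}f\rangle\,\big(\|u\|_2^2+h\mathcal E(u,u)\big).$$

Together these prove the first claim. For the second, integrate (4) against $\tilde\pi$, use (3), and pass to the closure. □

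The change of variable $x\mapsto x/\sqrt h$ replaces $h$ by 1, $H$ by $hH$, and $L$ by $Lh$. Whenever we take $h=1$ we write

$$\kappa=Lh,\qquad m=1-\kappa .$$

**Theorem 1** *(i) Assume $(D)$. Fix $t>0$ and an initial law $\mu\ll\pi$, and take $h=t/n$. Then $\|\mu P^n-\mu Q_t\|\to0$ as $n\to\infty$.*

*(ii) Assume $(C_L)$. For all $h>0$ and $n\ge1$,*

$$\|P^n-Q_{nh}\|_{\rm op}\le C\Big(\frac1n+Lh\Big). \tag{6}$$

*In particular $\|\mu P^n-\mu Q_{nh}\|\le C(n^{-1}+Lh)\,\|d\mu/d\pi\|_2$ for every $\mu\ll\pi$.*

*Proof* Put $A=I-P$. Since $0\le A\le I$, the spectral theorem gives

$$\|P^n-e^{-nA}\|_{\rm op}\le 1/n. \tag{7}$$

(i) Let $H_h=H(I+hH)^{-1}$. Lemma 1 says that $A/h\ge H_h$. Therefore

$$T_h:=(I+H_h)^{-1}-(I+A/h)^{-1}$$

satisfies $0\le T_h\le I$. For $u\in C_b^\infty$ and $Y_0\sim\pi$, identity (3) gives

$$\langle u,Au\rangle\le\mathbb E\big(u(Y_0)-u(Z_0)\big)^2=h\,\mathcal E(u,u)+o(h).$$

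Hence, for every $f\in L^2(\pi)$,

$$\liminf_{h\to0}\,\langle f,(I+A/h)^{-1}f\rangle\ge\sup_{u\in C_b^\infty}\big\{2\langle f,u\rangle-\|u\|_2^2-\mathcal E(u,u)\big\}=\langle f,(I+H)^{-1}f\rangle .$$

Since $(I+H_h)^{-1}\to(I+H)^{-1}$ strongly, it follows that $\|T_hf\|_2^2\le\langle f,T_hf\rangle\to0$. Thus $A/h\to H$ in the strong resolvent sense, and so $e^{-tA/h}\to Q_t$ strongly. By (7), $P^nf\to Q_tf$ in $L^2(\pi)$. Both operators are contractions of $L^1(\pi)$, so the convergence extends to $L^1(\pi)$.

(ii) The claim is trivial if $Lh>1/2$. So take $h=1$ and $\kappa\le1/2$. Put

$$A_0=H(I+H)^{-1},\qquad B=A-A_0 .$$

By Lemma 1, $0\le B\le A\le I$. Moreover, for $u$ in the domain of $H$,

$$\langle u,Bu\rangle\le\langle u,(H/m-A_0)u\rangle\le\|Hu\|_2^2+2\kappa\langle u,Hu\rangle . \tag{8}$$

Split $u=u_1+u_2$ along the spectral subspaces $\{H\le1\}$ and $\{H>1\}$. Then $\langle u,Bu\rangle\le2\langle u_1,Bu_1\rangle+2\|u_2\|_2^2$. On the first subspace $H\le2A_0$, and on the second $A_0\ge1/2$. Consequently

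$$B\le8(A_0^2+\kappa A_0). \tag{9}$$

We now compare resolvents, as is done for norm convergence of Trotter products [15]. Let $\zeta$ lie on the contour $\{-1/n+se^{\pm i\pi/4}:s\ge0\}$. Then $|\zeta|\ge1/(2n)$, and $\lambda+|\zeta|\le C|\lambda-\zeta|$ for all $\lambda\ge0$. With $S=(A-\zeta)^{-1}$ and $S_0=(A_0-\zeta)^{-1}$, two applications of the resolvent identity give

$$S-S_0=-S_0B^{1/2}\big(I-B^{1/2}SB^{1/2}\big)B^{1/2}S_0 .$$

By (9), both $\|B^{1/2}S_0\|_{\rm op}^2$ and $\|S_0B^{1/2}\|_{\rm op}^2$ are at most

$$8\sup_{\lambda\ge0}\frac{\lambda^2+\kappa\lambda}{|\lambda-\zeta|^2}\le C(1+\kappa n).$$

Since $B\le A$, we can write $B^{1/2}=TA^{1/2}$ with $\|T\|_{\rm op}\le1$. So $\|B^{1/2}SB^{1/2}\|_{\rm op}\le\|AS\|_{\rm op}\le C$. Thus $\|S-S_0\|_{\rm op}\le C(1+\kappa n)$ on the contour. Integrating against $e^{-n\zeta}$ yields

$$\|e^{-nA}-e^{-nA_0}\|_{\rm op}\le C(1+\kappa n)/n .$$

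Finally, $|e^{-n\lambda/(1+\lambda)}-e^{-n\lambda}|$ is at most $n\lambda^2e^{-n\lambda/2}$ for $\lambda\le1$, and at most $e^{-n/2}$ for $\lambda>1$. Hence $\|e^{-nA_0}-Q_n\|_{\rm op}\le C/n$. With (7) this proves (6). □

*Remark 1* The bound (6) does not grow with time. It is also uniform in the noise level. Indeed $dX=-\nabla U\,dt+\sqrt{2\epsilon}\,dB$ rescales to (1) with $V(x)=U(\sqrt\epsilon\,x)/\epsilon$ up to a constant, and this leaves $L$ unchanged. For $Lh<1$, Lemma 1 shows that the min–max values $\lambda_k$ of $H$ and $\lambda_k^h$ of $(I-P)/h$ satisfy

$$\frac{\lambda_k}{1+h\lambda_k}\le\lambda_k^h\le\frac{\lambda_k}{1-Lh}.$$

So a fixed small step reproduces even exponentially small metastable relaxation rates with small relative error.

A myopic coupling needs more than Theorem 1. At each observation time the two processes restart from a point, and a point mass has no density in $L^2(\pi)$. The next three lemmas prepare an estimate in $L^1$.

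*In Lemmas 2–4 we assume $(C_L)$, $h=1$, $\kappa\le1/2$, and the following auxiliary condition, which is removed later.*

- $(S)$ $V(x)=a|x|^2+V_1(x)$, where $a>0$ and $V_1$ is smooth with bounded derivatives of every positive order.

Under $(S)$, $Q_t$ has a symmetric density $q_t(x,y)=q_t^x(y)$ with respect to $\pi$. By Girsanov's formula, as in EA, this density is an explicit factor times the mean of $\exp\{-\int_0^tW\}$ along an Ornstein–Uhlenbeck bridge. The function $W$ and all its derivatives have at most linear growth.

It follows that $q_t$ is smooth and positive, and that $q_t^x\pi$ has Gaussian tails. Also, the derivatives of $\log q_t$ grow at most polynomially, locally uniformly in $t>0$. These properties justify the differentiations and integrations by parts below. The Bochner identity, the gradient bounds and the formula for the derivative of Fisher information that we use are standard [3].

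**Lemma 2** *For bounded $g$ we have $m|\nabla Rg(z)|^2\le{\rm Var}_z(g)$. If $|g|\le1$, $j\ge1$ and $\kappa j\le1$, then $|\nabla P^jg|\le4/\sqrt j$.*

*Proof* For a unit vector $e$, the derivative $e\cdot\nabla Rg(z)$ is the covariance under $\nu_z$ of $g$ and $y\mapsto e\cdot y$. By (4), the latter function has variance at most $1/m$. This gives the first claim.

Combining it with (4) and $\nabla G=G\nabla$, we get $|\nabla Pu|^2\le m^{-2}P|\nabla u|^2$ for $u\in C_b^\infty$. Put $g_i=P^ig$. By (5), $|\nabla g_i|^2\le P(g_{i-1}^2)-g_i^2$. Hence

$$1\ge\sum_{i=1}^jP^{j-i}\big(P(g_{i-1}^2)-g_i^2\big)\ge\sum_{i=1}^jP^{j-i}|\nabla g_i|^2\ge j\,m^{2j}|\nabla g_j|^2 .$$

Finally $m^j\ge4^{-\kappa j}\ge1/4$. □

Let $|\nabla^2u|$ denote the Hilbert–Schmidt norm of the Hessian. For smooth $u$ and smooth $f>0$ define

$$\Gamma(u)=|\nabla^2u|^2+\nabla u\cdot(\nabla^2V+\kappa I)\nabla u,\qquad \varphi_f=\frac{\Gamma(f)}f+\frac{|\nabla f|^4}{f^3},$$

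$$\Phi(f)=\pi(\varphi_f)^{1/2},\qquad\Psi(f)=\|\nabla Hf\|_1 .$$

By $(C_L)$, $\Gamma$ is a non-negative quadratic form. Hence $f\mapsto\Phi(f)^2$ is convex. The chain rule gives

$$\Gamma(\sqrt f)\le\varphi_f,\qquad \varphi_f\le2f\,\Gamma(\log f)+3f|\nabla\log f|^4. \tag{10}$$

The next lemma is the central estimate. Its proof writes the error of one step in terms of the deficit in (4). Such deficits are also used to study the stability of Poincaré inequalities [13]. Here we bound the deficit by a dissipation term of the diffusion on one side, and by a dissipation term of the scheme on the other.

**Lemma 3** *Let $f$ be an average of the densities $q_t^x$ over $t$ in a compact subinterval of $(0,\infty)$. Write $\Phi=\Phi(f)$ and $\Psi=\Psi(f)$.*

*(i) $\|(I-P)f\|_1+\|(I-Q_1)f\|_1\le C(\Phi+\kappa)$.*

*(ii) Let $g\in C_b^\infty$ with $|g|\le1$ and $|\nabla g|\le\ell$. Then the quantity*

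$$b^2:=\langle Pf,|\nabla g|^2\rangle-m^2\langle f,|\nabla Pg|^2\rangle$$

*is non-negative, and*

$$|\langle(P-Q_1)f,g\rangle|\le C\big\{\Phi b+\ell\Phi^2+\ell\Psi+\kappa(\Phi+\kappa)\big\}. \tag{11}$$

*Proof* Put $r=\sqrt f$, so that $\|r\|_2=1$.

(i) For any $\pi$-reversible Markov kernel $K$,

$$Kf(y)-f(y)=2r(y)(Kr-r)(y)+\int\big(r(y')-r(y)\big)^2K(y,dy').$$

The last term is non-negative and has integral $2\langle r,(I-K)r\rangle$. Hence $\|(I-K)f\|_1\le4\|(I-K)r\|_2$.

Now $\|(I-Q_1)r\|_2\le\|Hr\|_2$. Since $0\le B\le I$, inequality (8) gives

$$\|(I-P)r\|_2\le\|A_0r\|_2+\langle r,Br\rangle^{1/2}\le2\|Hr\|_2+\kappa .$$

By Bochner's identity and (10), $\|Hr\|_2^2\le\pi(\Gamma(r))\le\Phi^2$. This proves (i).

(ii) Fix $z$, write $\nu=\nu_z$, and set

$$D(u,v)=\nu(\nabla u\cdot\nabla v)-m\,{\rm Cov}_z(u,v),\qquad D(u)=D(u,u).$$

By (4), $0\le D(u)\le\nu(|\nabla u|^2)$. In particular $D$ obeys the Cauchy–Schwarz inequality. We need three further properties.

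First, let $\mathcal L=\Delta-(\nabla V(y)+y-z)\cdot\nabla$ be the diffusion generator associated with $\nu$. Bochner's identity reads $\nu((\mathcal Lu)^2)=\nu(\Gamma(u))+m\,\nu(|\nabla u|^2)$. Expanding the non-negative quantity $\nu\big((\mathcal Lu+m(u-\nu(u)))^2\big)$ therefore gives

$$mD(u)\le\nu(\Gamma(u)). \tag{12}$$

Second, Lemma 2 gives

$$D(g)\le R(|\nabla g|^2)(z)-m^2|\nabla Rg(z)|^2. \tag{13}$$

Third, the gradient bound $|\nabla e^{s\mathcal L}g|\le e^{-ms}\ell$ shows that $\hat g=\int_0^\infty(e^{s\mathcal L}g-\nu(g))\,ds$ is $\ell/m$-Lipschitz. It satisfies ${\rm Cov}_z(u,g)=\nu(\nabla u\cdot\nabla\hat g)$. So the vector field $w=\nabla(g-m\hat g)$ has the properties

$$D(u,g)=\nu(\nabla u\cdot w),\qquad|w|\le2\ell,\qquad\nu(|w|^2)\le D(g). \tag{14}$$

The last one holds because $\nu(|w|^2)=D(g-m\hat g,g)\le\nu(|w|^2)^{1/2}D(g)^{1/2}$.

Now let $\rho=f^{1/4}$, $c=\nu(\rho)$ and $\eta=\rho-c$. Then $c^4\le\nu(f)$ and $|\nabla\rho|^4\le\varphi_f$. Applying (4) to $\eta^2$ and to $\eta$ gives

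$$\nu(\eta^4)={\rm Var}_z(\eta^2)+\nu(\eta^2)^2\le\frac5m\,\nu(\eta^4)^{1/2}\,\nu(|\nabla\rho|^4)^{1/2}.$$

Hence $\nu(\eta^4)\le C\nu(\varphi_f)$. Since $f=2c^2r+(r-c^2)^2-c^4$, we have by (14)

$$D(f,g)=2c^2D(r,g)+2\nu\big((r-c^2)\nabla r\cdot w\big).$$

For the first term we use the Cauchy–Schwarz inequality for $D$, then (12) and (10). For the second we use (14), Hölder's inequality, and

$$|(r-c^2)\nabla r|=2\rho(\rho+c)|\eta||\nabla\rho|\le C(c^2+\eta^2)|\eta||\nabla\rho| .$$

The result is

$$|D(f,g)|\le C\,\nu(\varphi_f)^{1/2}\big(\nu(f)D(g)\big)^{1/2}+C\ell\,\nu(\varphi_f). \tag{15}$$

We now integrate over $z$. By (13), (3) and the inequality $G|\nabla Rg|^2\ge|\nabla Pg|^2$,

$$0\le\int Rf(z)\,D(g)\,\tilde\pi(dz)\le\langle Pf,|\nabla g|^2\rangle-m^2\langle f,G|\nabla Rg|^2\rangle\le b^2 .$$

So (15) and (3) give

$$|\langle Hf-m(I-P)f,g\rangle|\le C(\Phi b+\ell\Phi^2). \tag{16}$$

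Finally,

$$P-Q_1=\big(H-m(I-P)\big)-\kappa(I-P)-\int_0^1(1-s)H^2Q_s\,ds .$$

The first term is handled by (16) and the second by (i). For the third,

$$|\langle H^2Q_sf,g\rangle|=|\mathcal E(Hf,Q_sg)|\le e^{\kappa s}\ell\,\Psi .$$

This proves (11). □

The quantities $\Phi$ and $\Psi$ involve derivatives of $V$. Nevertheless, their averages along the diffusion have universal bounds.

**Lemma 4** *Let $t>0$ with $\kappa t\le2$. As functions of $x$, the four quantities*

$$\int_t^{2t}\Phi(q_s^x)^2ds,\qquad\Phi(q_t^x),\qquad\|Hq_t^x\|_1,\qquad\Psi(q_t^x)$$

*have $L^2(\pi)$ norms at most $Cd^2/t$, $Cd/t$, $C\sqrt d/t$ and $Cd/t^{3/2}$, respectively.*

*Proof* The derivative $J_s$ of the flow of (1) has operator norm at most $e^{\kappa s}$. The Bismut–Elworthy–Li formula [14] states that

$$\nabla Q_sg(y)=\mathbb E_y[g(X_s)M_s],\qquad M_s=\frac1{\sqrt2\,s}\int_0^sJ_u^{\top}dB_u .$$

For $\kappa s\le4$, the component of $M_s$ in any unit direction has $L^8$ norm at most $C/\sqrt s$. Hence $|\nabla Q_sg|\le C\|g\|_\infty/\sqrt s$ and $\mathbb E|M_s|^8\le C(d/s)^4$.

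The formula also shows that $\nabla_y\log q_s(x,y)=\mathbb E_y[M_s\mid X_s=x]$. Put $I_p(s,x)=\pi(q_s^x|\nabla\log q_s^x|^p)$. Integrating over $x$ first and using Jensen's inequality, we obtain

$$\int I_p(s,x)\,\pi(dx)\le C(d/s)^{p/2}\qquad(1\le p\le8). \tag{17}$$

Note also that $I_p^2\le I_{2p}$.

The derivative of the Fisher information is

$$\partial_sI_2=-2\pi\big(q_s^x\,\Gamma(\log q_s^x)\big)+2\kappa I_2 .$$

With (10) this gives

$$\int_t^{2t}\Phi(q_s^x)^2ds\le I_2(t,x)+\int_t^{2t}\big(2\kappa I_2(s,x)+3I_4(s,x)\big)ds .$$

The first bound now follows from (17).

Since $q_{s+u}^x=\int q_s^{x'}Q_u(x,dx')$ and $\Phi^2$ is convex, the function $s\mapsto\int\Phi(q_s^x)^2\pi(dx)$ is non-increasing. Averaging it over $[t/2,t]$ gives the second bound.

For the last two, put $\beta(x)=I_1(s,x)=\|\nabla q_s^x\|_1$. Then $\pi(\beta^4)\le Cd^2/s^2$. The kernel $k(x,x')=Hq_{2s}^x(x')$ is symmetric. Since $\langle Hq_{2s}^x,g\rangle=\mathcal E(q_s^x,Q_sg)$, we have

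$$\|k(x,\cdot)\|_1\le Cs^{-1/2}\beta(x).$$

Taking $s=t/2$ gives the third bound.

Next, $Hq_{3s}^x=\int k(x,x')\,q_s^{x'}\,\pi(dx')$. So $\Psi(q_{3s}^x)\le\int|k(x,x')|\beta(x')\,\pi(dx')$. By the Cauchy–Schwarz inequality,

$$\int\Psi(q_{3s}^x)^2\pi(dx)\le\frac C{\sqrt s}\iint|k(x,x')|\,\beta(x)\beta(x')^2\,\pi(dx)\pi(dx')\le\frac Cs\,\pi(\beta^4).$$

The last step uses $\beta(x)\beta(x')^2\le\beta(x)^3+\beta(x')^3$ and the symmetry of $k$. Taking $s=t/3$ gives the fourth bound. □

We now drop $(S)$ and the normalisation $h=1$, and state the main result.

**Theorem 2** (Main Convergence Theorem) *Assume $(C_L)$. Let $h>0$, $n\ge1$ and $t=nh$. Then*

$$\int\|P^n(x,\cdot)-Q_t(x,\cdot)\|\,\pi(dx)\le\delta:=C(1+Lt)^2\,\frac{d\,(d+\log n)}n . \tag{18}$$

*Consequently, suppose the scheme and the diffusion start at a common point with law $\mu\le M\pi$. Then there is a myopic coupling of the chains $(Y_{kn})_{k\ge0}$ and $(X_{kt})_{k\ge0}$ such that, for every $K\ge1$,*

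$$\mathbb P\big[Y_{kn}\ne X_{kt}\ \text{for some }k\le K\big]\le MK\delta . \tag{19}$$

*Remark 2* Take $\pi=N(0,I)$ and $t=1$. Then $P^n(x,\cdot)=N(\rho_nx,(1-\rho_n^2)I)$ with $\rho_n=(1+1/n)^{-n}$. The kernel $Q_1(x,\cdot)$ has the same form with $e^{-1}$ in place of $\rho_n$, and $\rho_n-e^{-1}\ge1/(Cn)$. Testing on a linear function shows that (6) is sharp for $L=0$.

Testing on the half-space through $e^{-1}x$ with normal $x$ shows that the two kernels are at distance at least $\min(1,|x|/n)/C$. So the left side of (18) is at least $\min(1,\sqrt d/n)/C$. The same example shows that no bound tending to zero can hold uniformly in $x$.

*Proof* In Steps 1–4 we assume $(S)$, $h=1$ and $\kappa n\le1$. Put

$$\theta_n=\frac{d(d+\log n)}n,\qquad E_n=p_n-q_n,\qquad e_n(x)=\|E_n(x,\cdot)\|_1\le2 .$$

We prove first that $\pi(e_n^2)\le C\theta_n$, and then that $\pi(e_n)\le C\theta_n$. Both claims are trivial for $n<8d$. So assume $n\ge8d$, which also gives $\kappa\le1/8$.

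*Step 1: the error of a block of steps.* Fix $x$. For integers $\tau\ge1$ put $f_\tau=\int_\tau^{\tau+1}q_s^x\,ds$, so that $Q_1f_\tau=f_{\tau+1}$. Write $\Phi_\tau=\Phi(f_\tau)$ and $\Psi_\tau=\Psi(f_\tau)$. By convexity, and because $Q_s$ is a contraction of $L^1(\pi)$,

$$\Phi_\tau^2\le\int_\tau^{\tau+1}\Phi(q_s^x)^2ds,\qquad\Psi_\tau\le\int_\tau^{\tau+1}\Psi(q_s^x)\,ds,\qquad\|f_\tau-q_\tau^x\|_1\le\|Hq_\tau^x\|_1 . \tag{20}$$

For an interval $J\subset\{1,\dots,n-1\}$ define

$$\Sigma_J=\sum_{\tau\in J}P^{n-1-\tau}(P-Q_1)f_\tau .$$

The sum telescopes: $\Sigma_{[k,l)}=P^{n-k}f_k-P^{n-l}f_l$.

Suppose that $n-1-\tau\ge j\ge1$ for all $\tau\in J$. Put $\sigma=\sum_J\Phi_\tau^2$ and $\psi=\sum_J\Psi_\tau$. We claim that

$$\|\Sigma_J\|_1\le\frac C{\sqrt j}\Big(\sigma^{1/2}+|J|^{1/4}\sigma^{3/4}+\sigma+\psi\Big)+\frac{C|J|}{n^2}. \tag{21}$$

Let $|g|\le1$ and $g_i=P^ig$. By Lemma 2, $|\nabla g_i|\le\ell:=4/\sqrt j$ for $j\le i\le n$. Apply Lemma 3(ii) to $f_\tau$ and $g_{n-1-\tau}$, and call the resulting quantity $b_\tau$.

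Put $u_\tau=\langle f_\tau,|\nabla g_{n-\tau}|^2\rangle$. For $\tau\in J$, both $u_\tau$ and $u_{\tau+1}$ lie in $[0,\ell^2]$. Lemma 3(i) gives $\|Pf_\tau-f_{\tau+1}\|_1\le C(\Phi_\tau+\kappa)$. Since also $1-m^2\le2\kappa$,

$$b_\tau^2\le u_{\tau+1}-u_\tau+C\ell^2(\Phi_\tau+\kappa).$$

Summing over $J$ and using $\kappa|J|\le1$, we get $\sum_Jb_\tau^2\le C\ell^2(1+|J|^{1/2}\sigma^{1/2})$. Therefore

$$\sum_J\Phi_\tau b_\tau\le C\ell\big(\sigma^{1/2}+|J|^{1/4}\sigma^{3/4}\big).$$

Moreover $\kappa\sum_J\Phi_\tau\le(\sigma/n)^{1/2}\le(\sigma/j)^{1/2}$, and $\kappa^2|J|\le|J|/n^2$. Summing (11) over $J$ and taking the supremum over $g$ proves (21).

*Step 2: late steps.* Let $n/4\le k\le n-1$. By Lemmas 3(i) and 4, the term $\tau=n-1$ of $\Sigma_{[k,n)}$ has $L^1$ norm with $\pi$-mean at most $Cd/n$.

Divide the other terms into blocks $j\le n-1-\tau<2j$, where $j=1,2,4,\dots$. Each block has $|J|\le j$. By (20) and Lemma 4, it satisfies $\pi(\sigma)\le Cjd^2/n^2$ and $\pi(\psi)\le Cjd/n^{3/2}$. By (21) and Jensen's inequality, its mean contribution is at most

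$$C\Big(\frac dn+\frac{\sqrt j\,d^{3/2}}{n^{3/2}}+\frac{\sqrt j\,d^2}{n^2}+\frac j{n^2}\Big).$$

Summing over dyadic $j\le n$ gives

$$\int\|\Sigma_{[k,n)}\|_1\,\pi(dx)\le C\theta_n . \tag{22}$$

By (20) and Lemma 4, replacing $f_k$ and $f_n$ by $q_k^x$ and $q_n^x$ costs at most $C\sqrt d/n$ in the mean. Thus

$$\int\|P^{n-k}q_k^x-q_n^x\|_1\,\pi(dx)\le C\theta_n\qquad(n/4\le k\le n-1). \tag{23}$$

*Step 3: early steps.* With $k=\lfloor n/2\rfloor$, write

$$E_n(x,\cdot)=P^{n-d}\big(p_d(x,\cdot)-f_d\big)+\Sigma_{[d,k)}+\Sigma_{[k,n)}+(f_n-q_n^x). \tag{24}$$

For $|g|\le1$, the function $P^{n-d}g$ is $C/\sqrt n$-Lipschitz. So the $L^1$ norm of the first term is at most

$$\frac C{\sqrt n}\int|y-x|\,\big(p_d(x,y)+f_d(y)\big)\,\pi(dy).$$

We have $I-P^d\le d(I-P)\le2dH$ and $I-Q_s\le sH$. Apply these inequalities to the $d$ coordinate functions. They show that the stationary mean square displacements under $P^d$, and under $Q_s$ with $s\le d+1$, are at most $4d^2$. Hence the last display has $L^2(\pi)$ norm at most $Cd/\sqrt n$.

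Divide $\Sigma_{[d,k)}$ into blocks contained in $[l,2l)$, where $l=d,2d,4d,\dots$. In (21) we may take $j=k$. By (20) and Lemma 4, $\|\sigma\|_2\le Cd^2/l$ and $\|\psi\|_2\le Cd/\sqrt l$. So the contribution of the block has $L^2(\pi)$ norm at most

$$\frac C{\sqrt n}\Big(\frac{d^{3/2}}{\sqrt l}+\frac{d^2}l\Big)+\frac{Cl}{n^2}.$$

These bounds sum to at most $Cd/\sqrt n$.

The last two terms of (24) were bounded in Step 2. Thus $e_n\le\alpha+\alpha'$, where $\alpha,\alpha'\ge0$, $\pi(\alpha^2)\le Cd^2/n$ and $\pi(\alpha')\le C\theta_n$. Since $e_n\le2$, we have $e_n^2\le2\alpha^2+4\alpha'$. Therefore

$$\pi(e_n^2)\le C\theta_n . \tag{25}$$

*Step 4: using reversibility.* Bound (25) gives only order $1/2$, but reversibility doubles the order. Let $k=\lfloor n/2\rfloor$ and $l=n-k$. By the Chapman–Kolmogorov equations,

$$E_n(x,x')=\int\Big[q_k(x,y)E_l(y,x')+E_k(x,y)q_l(y,x')+E_k(x,y)E_l(y,x')\Big]\pi(dy).$$

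We take norms in $L^1(\pi\otimes\pi)$ and use the symmetry of all the kernels.

The first term is bounded by (23). So is the second, after exchanging $x$ and $x'$. The third is at most $\pi(e_ke_l)$. This is at most $C\theta_n$, by the Cauchy–Schwarz inequality and (25) applied to $k$ and $l$. Hence $\pi(e_n)\le C\theta_n$.

*Step 5: removing the restrictions.* First keep $(S)$ and let $\kappa n>1$. If $\kappa>1/2$, then (18) is trivial. Otherwise write $n$ as a sum of at most $4\kappa n$ integers, each between $1/(6\kappa)$ and $1/\kappa$. Both processes preserve $\pi$, so $\pi(e_{k+l})\le\pi(e_k)+\pi(e_l)$. Hence $\pi(e_n)\le C(\kappa n)^2\theta_n$. This proves (18) under $(S)$, for every $h$ by scaling.

Now let $V$ satisfy only $(C_L)$. For large $i$, condition $\pi$ on the ball of radius $i$ and convolve with $N(0,\epsilon_iI)$, where $\epsilon_i\to0$. Call the result $\pi^{(i)}$, and call its potential $V^{(i)}$. Then $\|\pi^{(i)}-\pi\|\to0$.

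The derivatives of $V^{(i)}(x)-|x|^2/(2\epsilon_i)$ are multiples of cumulants of laws supported in the ball. So $V^{(i)}$ satisfies $(S)$. Its Hessian is $\epsilon_i^{-1}I-\epsilon_i^{-2}\Lambda$, where $\Lambda$ is the covariance matrix of a Gaussian tilt of the conditioned measure. By (4), $\Lambda\le\epsilon_i(1-L\epsilon_i)^{-1}I$. Hence $V^{(i)}$ satisfies $(C_{L_i})$ with $L_i=L/(1-L\epsilon_i)\to L$.

For any step size, the stationary laws of $(Y_0,Z_0)$ for $\pi^{(i)}$ and for $\pi$ are at distance $\|\pi^{(i)}-\pi\|$. Therefore

$$\int\|\nu_z^{(i)}-\nu_z\|\,\tilde\pi(dz)\le2\|\pi^{(i)}-\pi\| .$$

It follows that the stationary laws of $(Y_0,Y_N)$ are at distance at most $(2N+1)\|\pi^{(i)}-\pi\|$. This tends to 0 for each fixed $N$.

Apply this fact with step $t/N$, and use Theorem 1(ii) for both $\pi^{(i)}$ and $\pi$. For $|u|,|v|\le1$ we get

$$\limsup_{i\to\infty}\big|\pi^{(i)}(u\,Q_t^{(i)}v)-\pi(u\,Q_tv)\big|\le C(1+Lt)/N .$$

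As $N$ is arbitrary, the stationary laws of $(X_0,X_t)$ converge weakly.

The left side of (18) is the total variation distance between the stationary laws of $(Y_0,Y_n)$ and $(X_0,X_t)$. This distance is lower semicontinuous under weak convergence. So (18) passes to the limit.

*Step 6: the coupling.* If $Y_{kn}=X_{kt}=x$, draw the next pair from the maximal coupling of $P^n(x,\cdot)$ and $Q_t(x,\cdot)$. Otherwise move the two chains independently. On the event that they have agreed so far, their common position has a sub-probability law bounded by $\mu Q_{kt}\le M\pi$. By (18), the first disagreement occurs at any given index with probability at most $M\delta$. Summing over the $K$ indices gives (19). □

## 4 Conclusion

We have proved two convergence results for the scheme that alternates free and doubly biased Brownian steps.

Its marginal laws converge in total variation, from every initial law $\mu\ll\pi$, whenever the Dirichlet form of the target is closable. Under a lower bound on the Hessian of $V$, the $L^2$ error is of first order, uniformly in the dimension and the noise level, and it does not grow with time.

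Under the same Hessian bound, the transition laws converge in total variation at first order up to a logarithm, on average over the starting point. This gives a myopic coupling at observation times. Fix the potential, the horizon and an initial law $\mu\le M\pi$. Then (19) shows that the coupling succeeds with probability tending to one even if the spacing of the observations shrinks with $h$, provided the spacing is of larger order than $(h\log(1/h))^{1/2}$.

The results count steps. Each step needs an exact draw from $\nu_z$, which is the same kind of draw that the Quasi-EA needs. For $Lh<1$ this law is strongly log-concave, and samplers for it are studied in [12,18,19]. Their cost does depend on $V$.

Three questions remain open. The dependence on the dimension in (18) lies between $\sqrt d$ and $d^2$, and we do not know the correct power. We do not know whether the logarithm is needed. Finally, the proofs rely on reversibility, so they do not cover non-gradient drifts or the oblique reflection that arises in queueing networks.
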